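# Dithered Queue Back-Pressure Algorithms for End-to-End Throughput Allocation with Finite Buffers in Multi-hop Random Access Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study slotted-Aloha-type networks with fixed multi-hop routes. Liu and Stolyar proved that their *queue back-pressure random access* algorithm (QBRA) reaches the weighted proportional fair optimum of the saturation throughput region in a limit where a parameter $\eta$ tends to $0$ and the queues grow as $1/\eta$. We give guarantees at fixed $\eta$, for increasing utilities that are concave in the log-throughput, with bounded slope and curvature in that variable.

For QBRA on an arbitrary network we bound the utility loss by an explicit $O(\eta)$ term, and an example shows that this order is attained. We then remove the loss by a *dither*, which adds one random bit to each announced queue differential. Suppose that every transmitter interferes with some link of another transmitter, and that the algorithm's parameters are small enough. Then, with probability one, the long-run utility strictly exceeds the saturation optimum, and all queues stay below a fixed constant. For weighted proportional fairness, this constant depends only on the interference degree, the longest route length and the ratio of the weights. Under the same interference condition, dithered QBRA can meet any feasible minimum rates. It can also stabilize i.i.d. finite-variance arrivals whose positive rates lie on, or slightly beyond, the boundary of the saturation region.

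## I. Introduction

Back-pressure scheduling [17] achieves the largest possible throughput region of a wireless network, but in general it solves a global optimization problem in each slot. Slotted-Aloha-type access gives up part of that region in exchange for simplicity. Its standard benchmark is the *saturation throughput region*, the set of rates obtainable with fixed access probabilities.

Explicit local formulas for proportional fair access probabilities were found in [6], [2], and optimization-based algorithms for end-to-end utilities in [18], [8]. The work closest to ours is that of Liu and Stolyar [9] (see also [10]), whose QBRA algorithm substitutes actual queue differentials into the formula of [2]. Their main theorem assumes weighted sum-log utility and a strongly connected link dependence graph. It states that, with source queues of order $1/\eta$, every fluid limit as $\eta\downarrow0$ converges to the optimal allocation. It gives no bound for a fixed $\eta$, and other utilities are left there for future work.

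More is known in other models. Centralized scheduling gives utility loss $O(\eta)$ with queues $O(1/\eta)$ [12], and smaller buffers suffice under further assumptions [16]. Yu and Neely [19] obtain zero loss with bounded queues when link capacities are fixed and there is no contention. CSMA algorithms approach the optimum of the full scheduling region, which is a stronger benchmark than ours [5], [4]. They rely on carrier sensing or on schedules kept from slot to slot. Here we keep to memoryless access with one local exchange of queue differentials per slot. Our main contributions are the following.

(i) For QBRA on any network, and for the utilities of Section V-A (concave in the log-throughput, with bounded slope and curvature), we prove an explicit almost sure bound at fixed $\eta$. For sum-log utility with weights $\theta_r$, the loss is at most $\eta\sum_r H_r\log(e/x_r^*)$ whenever all $\eta H_r\le\theta_r$. Here $H_r$ is the hop count of flow $r$ and $x_r^*$ is its optimal rate. In Section VII we show that QBRA can indeed lose a constant times $\eta$.

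(ii) Suppose every transmitter interferes with a link of another transmitter. With suitably small parameters, dithered QBRA then attains a utility *strictly above* the saturation optimum with finite buffers (Theorem 2). For sum-log utility with bounded degree, route length and weight ratio, the buffer size is independent of the size of the network. The result extends to minimum rates and to $\alpha$-fair utilities with $\alpha>1$, with finite buffers that may depend on the network size.

(iii) Under the same interference condition, a sufficiently small dither stabilizes i.i.d. finite-variance arrivals at any given positive rate vector of the saturation region, including its boundary, and slightly beyond it (Theorem 3). The stability theorem of [9] requires strict feasibility.

Our allocation theorems bound the utility and do not assert that the rate vector converges. The constants in (ii) and (iii) are explicit, but far too conservative for engineering use.

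Several ideas come from earlier work. Lyapunov functions normalized by target rates are used in [1] and, for non-convex regions, in [13]. Evaluating marginal utility at an averaged throughput is the idea of gradient scheduling [7], [15]. Common randomness is known to enlarge what distributed decisions can achieve [11], and beating a random assignment on bounded-degree instances is a theme of [3]. The new ingredients are the dither itself, whose second-order gain is a sum of squares, and a local lower bound on that gain.

## II. Basic Notation and Definitions

Vectors are written in bold, and $\preceq,\succeq,\succ$ are understood componentwise. We put $[z]^+=\max\{z,0\}$. For a vector $\boldsymbol w\succeq0$ of link weights,
$$w(A)=\sum_{i\in A}w_i,\qquad |\boldsymbol w|=\sum_i w_i,\qquad \langle f,g\rangle=\sum_i w_if(i)g(i).$$
Terms with $w_i=0$ are omitted from sums of the form $\sum_i w_i\log(\cdot)$. Logarithms are natural, and $\mathrm{KL}$ is relative entropy. Conditional expectation given the history before slot $t$ is denoted by $\mathbb E_t$.

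## III. System Model

### A. Wireless Network Model

We use the model of [9]. There is a finite set $\mathcal R$ of flows, and flow $r$ follows a fixed route of $H_r$ hops. By a *link* we mean a flow-hop pair $i=(r,j)$, and $r(i)$ is its flow. A *transmitter* is a node $n$ whose set $O_n$ of outgoing links is non-empty. In each slot it takes one *action*: it attempts one link of $O_n$, or it stays silent.

Let $I_n$ be the set of links of *other* transmitters that fail whenever $n$ transmits. An attempt on link $i$ succeeds if and only if all nodes $n$ with $i\in I_n$ are silent. A node cannot receive while transmitting, so consecutive hops of a route never succeed in the same slot.

Put $S_n=O_n\cup I_n$. For $i\in O_n$ we also write $I_i=I_n$ and $S_i=S_n$. The *interference degree* $D$ is a number such that
$$|S_k|\le D\quad\text{and}\quad|\{i:k\in S_i\}|\le D\qquad\text{for every link }k.$$
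Our results on the dither use the following condition.

**Condition (A).** $I_n\ne\emptyset$ for every transmitter $n$.

If there are at least two transmitters, (A) follows from the assumption in [9] that the directed graph with edges $(i,k)$, $k\in S_i$, is strongly connected. Some such condition is needed for a strict gain, since an isolated link already achieves throughput one.

### B. Saturation Throughput Region and its Properties

Suppose nodes act independently, attempting link $i$ with probability $p_i$, where $P_n=\sum_{i\in O_n}p_i\le1$. Link $i$ then succeeds with probability
$$\mu_i(\boldsymbol p)=p_i\prod_{n:\,i\in I_n}(1-P_n).\tag{1}$$

*Definition 1:* The (positive, end-to-end) *saturation throughput region* $\Lambda$ is the set of $\boldsymbol y\in(0,1]^{\mathcal R}$ for which some $\boldsymbol p$ satisfies $\mu_i(\boldsymbol p)\ge y_{r(i)}$ for all $i$. We say that such a $\boldsymbol p$ *realizes* $\boldsymbol y$.

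Given weights $\boldsymbol w\succeq0$, define
$$p_i(\boldsymbol w)=w_i/w(S_i),\tag{2}$$
with $p_i(\boldsymbol w)=0$ if $w_i=0$. This vector maximizes $\sum_iw_i\log\mu_i(\boldsymbol p)$ [2]. We need that fact together with its remainder term. Let $\boldsymbol p_n$ denote the distribution of the action of node $n$.

*Proposition 1:* If $\boldsymbol\mu(\boldsymbol p^0)\succ0$ and $\boldsymbol w\succeq0$, then
$$\sum_iw_i\log\frac{\mu_i(\boldsymbol p(\boldsymbol w))}{\mu_i(\boldsymbol p^0)}=\sum_n\sigma_n,\qquad \sigma_n=w(S_n)\,\mathrm{KL}\big(\boldsymbol p_n(\boldsymbol w)\,\|\,\boldsymbol p^0_n\big)\ge0,\tag{3}$$
where $\sigma_n=0$ if $w(S_n)=0$.

*Proof:* Substitute (1) and collect the terms of node $n$. The log-ratio of its probabilities of attempting $i$ has coefficient $w_i$, and that of silence has coefficient $w(I_n)$. These coefficients form the vector $w(S_n)\boldsymbol p_n(\boldsymbol w)$. ■

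### C. Queueing Dynamics

Let $Q_j^{(r)}(t)$ be the queue at hop $j$ of flow $r$, with $Q^{(r)}_{H_r+1}\equiv0$. Let $h_j^{(r)}(t)\in\{0,1\}$ indicate a success on that hop in slot $t$. The relay queues start empty and obey
$$Q_j^{(r)}(t+1)=Q_j^{(r)}(t)+h_{j-1}^{(r)}(t)-h_j^{(r)}(t),\qquad 2\le j\le H_r.$$
The source queues are specified in Sections V and VI.

## IV. Dithered Queue-Backpressure Random Access

Both algorithms of this paper take the current queue differentials as link weights:
$$w_j^{(r)}=\big[Q_j^{(r)}-Q_{j+1}^{(r)}\big]^+.\tag{4}$$
QBRA [9] uses the access probabilities (2).

Under *dithered QBRA*, each link $k$ announces, along with $w_k$, a fair random sign $\zeta_k\in\{-1,1\}$. The signs are drawn independently across links and slots. For each link $i$ put $c_i=\min\{w_i,w(I_i)\}$ and
$$\varphi_i(k)=c_i\left(\frac{\mathbf 1\{k=i\}}{w_i}-\frac{\mathbf 1\{k\in I_i\}}{w(I_i)}\right),\qquad Y_i=\frac1{\sqrt{c_i}}\sum_k\sqrt{w_k}\,\varphi_i(k)\,\zeta_k,\tag{5}$$
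with $\varphi_i=0$ and $Y_i=0$ if $c_i=0$. Given the signs, nodes act independently with probabilities
$$\tilde p_i=\frac{w_i+\delta c_iY_i}{w(S_i)},\tag{6}$$
where $\tilde p_i=0$ if $w_i=0$. The parameter $\delta$ satisfies $0<\delta\le1/(2D^2)$.

We have $|\varphi_i(k)|\le1$. Also $|Y_i|\le D$, because $Y_i$ is a sum of at most $D$ terms, each at most $1$ in absolute value. Hence $\delta c_i|Y_i|\le w_i/2$ and $\delta\sum_{i\in O_n}c_i|Y_i|\le w(I_n)/2$, so (6) defines valid probabilities. A node hears from the same links as under QBRA, and its mean access probabilities are still (2). The dither only correlates the attempts of nearby nodes.

For either algorithm, let $v_i(\boldsymbol w)$ be the success probability of link $i$ given the weights. Under the dither, $v_i(\boldsymbol w)=\mathbb E\,\mu_i(\tilde{\boldsymbol p})$.

*Definition 2:* An algorithm *supports* a vector $\boldsymbol y\succ0$ if
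$$\sum_iw_i\log\frac{v_i(\boldsymbol w)}{y_{r(i)}}\ge0\qquad\text{for all }\boldsymbol w\succeq0.\tag{7}$$

Taking unit vectors for $\boldsymbol w$ shows that a supported vector has all $y_r\le1$. By Proposition 1, QBRA supports every $\boldsymbol y\in\Lambda$. The dither does better by a factor that does not involve the size of the network.

*Theorem 1:* Assume (A). Let $0<a\le1$ and
$$0<\delta\le\frac{a^6}{12D^7},\qquad\gamma=\frac{\delta^2a^{11}}{140D^5}.\tag{8}$$
If $\boldsymbol y\in\Lambda$ and $\min_ry_r\ge a$, then dithered QBRA supports $e^\gamma\boldsymbol y$.

The key to the proof is Lemma 1, which identifies the second-order effect of the dither as $\delta^2\Gamma$, where
$$\Gamma=\sum_{\{i,l\}}\frac{\langle\varphi_i,\varphi_l\rangle^2}{\sqrt{c_ic_l}}.$$
The sum runs over unordered pairs of links with different transmitters and $c_ic_l>0$.

*Lemma 1:* For all $\boldsymbol w\succeq0$,
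$$\sum_kw_k\log\frac{v_k(\boldsymbol w)}{\mu_k(\boldsymbol p(\boldsymbol w))}\ge\delta^2\Gamma-\delta^4D^8|\boldsymbol w|.\tag{9}$$

*Proof:* Put $f_n(k)=\delta\sum_{i\in O_n}Y_i\varphi_i(k)$ and $s=\delta D^2\le1/2$. At most $D$ links $i$ have $\varphi_i(k)\ne0$, so $\sum_n|f_n(k)|\le s$. If $w_k>0$, comparing (6) with (2) in each factor of (1) gives
$$\mu_k(\tilde{\boldsymbol p})=\mu_k(\boldsymbol p(\boldsymbol w))\prod_n\big(1+f_n(k)\big).$$
Expand the product. Terms of odd degree have mean zero, by the symmetry $\boldsymbol\zeta\mapsto-\boldsymbol\zeta$. Terms of degree $m$ have total absolute value at most $s^m/m!$. Thus the mean of the product is $1+M_k+R_k$, where
$$M_k=\sum_{n<n'}\mathbb E[f_n(k)f_{n'}(k)],\qquad|M_k|\le s^2/2,\qquad|R_k|\le s^4/20.$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of this mean is at least $M_k-s^4$. Finally, (5) gives $\mathbb E[Y_iY_l]=\langle\varphi_i,\varphi_l\rangle/\sqrt{c_ic_l}$. Therefore $\sum_kw_kM_k=\delta^2\Gamma$. ■

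The quantity $\Gamma$ can vanish, for example when only one weight is positive. The next lemma shows that whenever $\Gamma$ is small, the remainder in (3) is large.

*Lemma 2:* Assume (A), and let $\mu_i(\boldsymbol p^0)\ge a>0$ for all $i$. Then, for all $\boldsymbol w\succeq0$,
$$\sum_n\sigma_n+\Gamma\ge\frac{a^{11}}{70D^5}\,|\boldsymbol w|.\tag{10}$$

*Proof:* By (1) and (A), every action of every transmitter, including silence, has probability at least $a$ under $\boldsymbol p^0$. Call a transmitter with $w(S_n)>0$ *balanced* if each of its action probabilities under $\boldsymbol p(\boldsymbol w)$ is within $a/3$ of the corresponding one under $\boldsymbol p^0$. If $n$ is unbalanced, Pinsker's inequality gives
$$\sigma_n\ge\tfrac29a^2\,w(S_n).\tag{11}$$
If $n$ is balanced and $i\in O_n$, then
$$c_i\ge\tfrac23a\,w(S_i),\qquad w_i\le2\rho_i\,w(I_i),\qquad\text{where }\rho_i=\frac{p_i^0}{1-P_n^0}\le\frac1a.\tag{12}$$

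Fix a link $k$ with $w_k>0$. Put $\omega=a^3w_k/(3D^2)$, and call a link *heavy* if its weight is at least $\omega$. Let $C\subseteq S_k$ consist of $k$ and the heavy links of $I_k$. Write $i\to l$ for $l\in I_i$. We claim that one of two cases holds.

- Case (a): some link of $C$ has an unbalanced transmitter.
- Case (b): all links of $C$ have balanced transmitters, and there are $i,l\in C$ and a heavy link $u$ with $i\to l\to u$ and $u\notin I_i$.

Suppose that neither holds. Taking $i=k$ shows that every heavy successor of a link of $C$ lies in $C$. Moreover, $\to$ is transitive on $C$. It never relates links of the same transmitter, so it has no cycles in $C$, and the links of a chain have distinct transmitters. By (12), each $i\in C$ satisfies
$$w_i\le2\rho_i\Big(D\omega+\sum_{l\in C:\,i\to l}w_l\Big).$$
Iterating this inequality from $k$, we obtain
$$w_k\le D\omega\sum_{k=i_0\to\dots\to i_m}\ \prod_{j=0}^m2\rho_{i_j},$$
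where the sum is over all chains in $C$ starting at $k$, including $m=0$.

Fix the last link $l$ of a chain. The chain is determined by the set of its earlier links. By transitivity, this set contains at most one link from each node $n$ with $l\in I_n$, and no other links. So the chains ending at $l$ contribute at most
$$2\rho_l\prod_{n:\,l\in I_n}\Big(1+\frac{2P_n^0}{1-P_n^0}\Big)\le\frac2a\prod_{n:\,l\in I_n}(1-P_n^0)^{-2}\le\frac2{a^3}.$$
The last step uses $\mu_l(\boldsymbol p^0)\ge a$. Since $|C|\le D$, we get $w_k\le2D^2\omega/a^3=\frac23w_k$. This contradiction proves the claim.

In case (a), assign to $k$ the term $\sigma_n$ of the unbalanced transmitter. By (11) it is at least $\frac29a^2\omega$. A given $\sigma_n$ is assigned only to links $k$ with $S_k\cap O_n\ne\emptyset$, and there are at most $D^2$ of these.

In case (b), assign to $k$ the term $\{i,l\}$ of $\Gamma$. From (5) and $l\in I_i$,
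$$\frac{\langle\varphi_i,\varphi_l\rangle}{c_ic_l}=\frac{w(I_i\cap I_l)}{w(I_i)w(I_l)}-\frac1{w(I_i)}-\frac{\mathbf 1\{i\in I_l\}}{w(I_l)}\le-\frac{w(I_l\setminus I_i)}{w(I_i)w(I_l)}.$$
Since $u\in I_l\setminus I_i$, (12) gives $|\langle\varphi_i,\varphi_l\rangle|\ge(2a/3)^2\omega$. Also $\sqrt{c_ic_l}\le w(S_k)\le3w_k/(2a)$. The assigned term is therefore at least $(2a/3)^5\omega^2/w_k$. It is assigned only to links $k$ with $i\in S_k$, and there are at most $D$ of these.

Now share each term equally among the links to which it is assigned. Link $k$ receives at least
$$\min\Big\{\frac{2a^5}{27D^4},\ \frac{32a^{11}}{2187D^5}\Big\}\,w_k\ge\frac{a^{11}}{70D^5}\,w_k.$$
Summing over $k$ gives (10). ■

*Proof of Theorem 1.* Let $\boldsymbol p^0$ realize $\boldsymbol y$, and put $b=a^{11}/(70D^5)$. By (8), $\delta\le1/(2D^2)$ and $\delta^2D^8\le b/2$. Combining (3), (9) and (10),
$$\sum_iw_i\log\frac{v_i(\boldsymbol w)}{y_{r(i)}}\ge\sum_n\sigma_n+\delta^2\Gamma-\delta^4D^8|\boldsymbol w|\ge\delta^2(b-\delta^2D^8)|\boldsymbol w|\ge\gamma|\boldsymbol w|.\qquad■$$

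## V. Utility based End-to-End Throughput Allocation

In this section every source has an unlimited supply of packets.

### A. Problem Formulation

Flow $r$ has a differentiable utility $U_r$ on $(0,1]$, and $U(\boldsymbol x)=\sum_rU_r(x_r)$. Put $\theta_r(x)=xU_r'(x)$. We call the utilities *admissible* if each $\theta_r$ is positive, non-increasing, bounded by a constant $\bar\theta_r$, and $L$-Lipschitz as a function of $\log x$. Weighted proportional fairness, $U_r(x)=\theta_r\log x$, is the case of constant $\theta_r$.

An admissible utility is concave in $\log x$, so
$$U_r(y)-U_r(x)\le\theta_r(x)\log(y/x).\tag{13}$$
In particular $U_r(y)\to-\infty$ as $y\downarrow0$. Hence the *saturation optimum*
$$U^*=\max_{\boldsymbol y\in\Lambda}U(\boldsymbol y)$$
is attained at some $\boldsymbol x^*$. For constant $\theta_r$ this is the problem studied in [9].

### B. Application of the Algorithms. Bounded Queues

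Fix $\eta>0$ and $t_0\ge\max\{1,L/\eta\}$. Let $N_r(t)$ be the number of first-hop successes of flow $r$ before slot $t$. Its source maintains the queue length
$$Q_1^{(r)}(t)=K_r(t)=\Big\lceil\frac{\theta_r(x_r(t))}\eta\Big\rceil,\qquad x_r(t)=\frac{t_0+N_r(t)}{t_0+t}.\tag{14}$$
This requires no end-to-end feedback. Lowering $K_r$ only returns a packet to the source's supply. For proportional fairness, (14) is the constant source queue of [9], rounded up instead of down.

Let $X_r(t)$ be the number of flow $r$ packets *delivered* before slot $t$, divided by $t$. Define
$$\varepsilon_r=\frac{\eta H_r}{\theta_r(1)},\qquad W_r=\sum_jw_j^{(r)},\qquad\Phi_r=\sum_{j=2}^{H_r}\Big(\tfrac12Q_j^{(r)}\big(Q_j^{(r)}+1\big)+(H_r-j)Q_j^{(r)}\Big).$$
Within a slot we abbreviate $\theta_r(x_r(t))$ to $\theta_r$.

*Proposition 2:* Under either algorithm, every queue of flow $r$ is at most $\lceil\bar\theta_r/\eta\rceil$ at all times. Moreover,
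$$\theta_r\le\eta W_r\le\eta(K_r+H_r-1)\le(1+\varepsilon_r)\theta_r,\tag{15}$$
$$\Phi_r(t+1)-\Phi_r(t)=(K_r+H_r-1)h_1^{(r)}-\sum_jw_j^{(r)}h_j^{(r)}.\tag{16}$$

*Proof:* We drop the index $r$. A packet moves only to a strictly shorter queue, which gives the queue bound by induction.

Next, $Q_j-Q_{j+1}\ge-1$ at all times. For $j\ge2$, this difference decreases only at a success on hop $j$. It is then at least $1$ beforehand, and it falls by at most $2$. The same is true for $j=1$. Indeed, without a first-hop success $x$ does not increase, so $K$ does not decrease. With a success, $\log x$ grows by at most $1/t_0$, so $K$ falls by at most $1$.

The differences sum to $K$, and the last one is non-negative. Hence $K\le W\le K+H-1$. Together with $\theta\le\eta K\le\theta+\eta$ and $\theta\ge\theta(1)$, this gives (15).

A success on hop $j\ge2$ changes $\Phi$ by $-w_j$, and a success on hop $1$ changes it by $K+H-1-w_1$. Simultaneous successes are on non-consecutive hops, so these changes add. ■

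### C. Optimality with Finite Buffers

The following is the main result of the paper.

*Theorem 2:* Let the utilities be admissible, let the sources follow (14), and let $\boldsymbol y\in\Lambda$. Consider either of two settings.

(a) The algorithm is QBRA, the network is arbitrary, and all $\varepsilon_r\le1$. Put $\hat y_r=y_r(y_r/e)^{\varepsilon_r}$.

(b) The algorithm is dithered QBRA, (A) and (8) hold, $\min_ry_r\ge a$, and all $\varepsilon_r\le\gamma/(2\log(e/a))$. Put $\hat{\boldsymbol y}=e^{\gamma/2}\boldsymbol y$.

In both settings the queues of flow $r$ never exceed $\lceil\bar\theta_r/\eta\rceil$, and with probability one
$$\liminf_{t\to\infty}U(\boldsymbol X(t))\ge U(\hat{\boldsymbol y}).\tag{17}$$
For weighted proportional fairness, in addition,
$$U\big(\mathbb E\boldsymbol N(T)/T\big)\ge U(\hat{\boldsymbol y})\qquad\text{for every }T\ge1.\tag{18}$$

Take $\boldsymbol y=\boldsymbol x^*$. Part (a) then bounds the loss of QBRA by $O(\eta)$, and by $\eta\sum_rH_r\log(e/x_r^*)$ for proportional fairness. In part (b) we have $U(\hat{\boldsymbol y})>U^*$, so no limit in $\eta$ is needed. Inequality (18) says that the expected numbers of admitted packets meet the bound from the first slot on. Deliveries lag behind admissions by at most $(H_r-1)K_r$ packets.

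The proof rests on a one-slot inequality for
$$G_r(t)=\theta_rh_1^{(r)}(t)-\frac\eta{1+\varepsilon_r}\big(\Phi_r(t+1)-\Phi_r(t)\big).$$

*Lemma 3:* Suppose the algorithm supports $\boldsymbol y'$ and all $\varepsilon_r\le1$. Let $0<\hat y_r\le y_r'(y_r'/e)^{\varepsilon_r}$. Then, for any $\boldsymbol z\in(0,1]^{\mathcal R}$ that is constant or determined by the history before slot $t$,
$$\sum_r\frac{\mathbb E_tG_r(t)}{z_r}\ge\sum_r\theta_r\Big(1+\log\frac{\hat y_r}{z_r}\Big).\tag{19}$$

*Proof:* By (15) and (16), $G_r\ge\frac\eta{1+\varepsilon_r}\sum_jw_j^{(r)}h_j^{(r)}$. Take conditional expectations, apply $u\ge1+\log u$ to each $u=v_i/((1+\varepsilon_{r(i)})z_{r(i)})$, and then use (7). This gives
$$\sum_r\frac{\mathbb E_tG_r}{z_r}\ge\sum_r\eta W_r\,m_r,\qquad m_r=1+\log\frac{y_r'}{(1+\varepsilon_r)z_r}.$$
Since $z_r\le1$ and $\varepsilon_r\le1$, we have $m_r\ge\log y_r'$. Also $\log y_r'\le0$, and $0\le\eta W_r-\theta_r\le\varepsilon_r\theta_r$ by (15). Therefore
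$$\eta W_rm_r\ge\theta_rm_r+\varepsilon_r\theta_r\log y_r'\ge\theta_r\Big(1+\log\frac{y_r'}{z_r}-\varepsilon_r+\varepsilon_r\log y_r'\Big),$$
which yields (19). ■

*Proof of Theorem 2.* The queue bound is in Proposition 2. In setting (a), Lemma 3 applies with $\boldsymbol y'=\boldsymbol y$. In setting (b), it applies with $\boldsymbol y'=e^\gamma\boldsymbol y$, by Theorem 1 and because $(y_r'/e)^{\varepsilon_r}\ge(a/e)^{\varepsilon_r}\ge e^{-\gamma/2}$.

To prove (18), use the constants $z_r=\mathbb EN_r(T)/T$. They are positive, because each first hop can succeed in slot $0$. Since $\Phi_r(0)=0\le\Phi_r(T)$, we have $\sum_{t<T}\mathbb EG_r(t)\le\theta_rTz_r$. Summing (19) over $t<T$ gives $\sum_r\theta_r\log(\hat y_r/z_r)\le0$, which is (18).

To prove (17), put $B_r(t)=t_0+N_r(t)$, $\tau_t=t_0+t$ and $g(t)=U(\hat{\boldsymbol y})-U(\boldsymbol x(t))$. Use (19) with $\boldsymbol z=\boldsymbol x(t)$, divide by $\tau_t$, and apply (13):
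$$\sum_r\Big(\frac{\mathbb E_tG_r}{B_r}-\frac{\theta_r}{\tau_t}\Big)\ge\frac{g(t)}{\tau_t}.$$
The increment of $\log x_r$ is $\log(1+h_1^{(r)}/B_r)-\log(1+1/\tau_t)$. By admissibility there is a constant $C$ such that
$$U_r(x_r(t+1))-U_r(x_r(t))\ge\theta_r\Big(\frac{h_1^{(r)}}{B_r}-\frac1{\tau_t}\Big)-C\Big(\frac{h_1^{(r)}}{B_r^2}+\frac1{\tau_t^2}\Big).$$
The last two inequalities give
$$g(t+1)\le(1-1/\tau_t)\,g(t)-\xi(t),\tag{20}$$
where
$$\xi(t)=\sum_r\left[\frac{G_r-\mathbb E_tG_r}{B_r}+\frac\eta{1+\varepsilon_r}\cdot\frac{\Phi_r(t+1)-\Phi_r(t)}{B_r}-C\Big(\frac{h_1^{(r)}}{B_r^2}+\frac1{\tau_t^2}\Big)\right].$$

We show that $\sum_t\xi(t)$ converges almost surely. In the slot of the $m$-th success on any given hop of flow $r$, we have $B_r\ge m$. So $\sum_th_j^{(r)}/B_r^2\le\pi^2/6$ on every sample path, and the third terms are summable. The queues are bounded, so $G_r^2$ is at most a constant times $\sum_jh_j^{(r)}$. The first terms are therefore the increments of an $L^2$-bounded martingale. For the second terms, if $B_r\to\infty$ then Dirichlet's test applies, because $\Phi_r$ is bounded. Otherwise only finitely many of them are non-zero.

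Multiplying (20) by $\tau_t$ and summing, we get
$$\tau_t\,g(t+1)\le(t_0-1)g(0)-\sum_{s\le t}\tau_s\xi(s).$$
By Kronecker's lemma the right side is $o(\tau_t)$, so $\limsup g(t)\le0$. In particular, the components of $\boldsymbol x(t)$ stay away from zero. Bounded queues imply $X_r(t)-x_r(t)=O(1/t)$, and (17) follows. ■

For proportional fairness, the number $a$ can be chosen from local bounds alone.

*Corollary 1:* Consider weighted proportional fairness with all $H_r\le H$ and $\max_r\theta_r\le\kappa\min_r\theta_r$. Then $\min_rx_r^*\ge(\kappa HD)^{-D}$. Assume (A), and let $a$ be this or any other positive lower bound on $\min_rx_r^*$. With
$$\delta=\frac{a^6}{12D^7},\qquad\eta=\frac{\gamma\min_r\theta_r}{2H\log(e/a)},$$
dithered QBRA achieves $\liminf U(\boldsymbol X(t))\ge U^*+\frac\gamma2\sum_r\theta_r$ almost surely. No queue ever exceeds
$$\big\lceil40320\,\kappa HD^{19}a^{-23}\log(e/a)\big\rceil.$$

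*Proof:* Only the bound on $\boldsymbol x^*$ needs proof. Let $f(\boldsymbol w,\boldsymbol p)=\sum_iw_i\log\mu_i(\boldsymbol p)$. Let $\boldsymbol w\succeq0$ range over the compact convex set where $\sum_jw_j^{(r)}=\theta_r$ for all $r$. Let $\boldsymbol p$ range over the convex set where $\boldsymbol\mu(\boldsymbol p)\succ0$. The function $f$ is continuous, linear in $\boldsymbol w$ and concave in $\boldsymbol p$. Under these conditions the minimax theorem [14] gives $\min_{\boldsymbol w}\sup_{\boldsymbol p}f=\sup_{\boldsymbol p}\min_{\boldsymbol w}f$, and the latter is $U^*$.

Let $\boldsymbol w^*$ attain the minimum, and let $\boldsymbol p^0$ realize $\boldsymbol x^*$. Then
$$U^*=\sum_iw_i^*\log x^*_{r(i)}\le f(\boldsymbol w^*,\boldsymbol p^0)\le f(\boldsymbol w^*,\boldsymbol p(\boldsymbol w^*))\le U^*.$$
The last step uses continuity along the segment from $\boldsymbol p^0$ to $\boldsymbol p(\boldsymbol w^*)$. Equality holds throughout, so every $\sigma_n$ in (3) vanishes, and $x^*_{r(i)}=\mu_i(\boldsymbol p^0)=\mu_i(\boldsymbol p(\boldsymbol w^*))$ whenever $w_i^*>0$. Each flow $r$ has a link with $w_i^*\ge\theta_r/H$. For that link, (1) has at most $D$ factors, each at least $w_i^*/w^*(S_n)\ge1/(\kappa HD)$. ■

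### D. Generalization: Minimum Flow Rates and $\alpha$-Fair Utilities

Suppose flow $r$ also requires throughput at least $\lambda_r\ge0$. Theorem 2 of [9] treats such constraints in the fluid limit, under strict feasibility. With the dither, feasibility alone suffices.

*Corollary 2:* In setting (b) of Theorem 2, suppose $\boldsymbol y\succeq\boldsymbol\lambda$. (For example, $\boldsymbol y$ may be the constrained optimum.) The sources can run (14) with modified admissible utilities so that queues are bounded and, almost surely,
$$\liminf_{t\to\infty}X_r(t)\ge\lambda_r\ \text{ for all }r,\qquad\liminf_{t\to\infty}U(\boldsymbol X(t))\ge U(e^{\gamma/2}\boldsymbol y).$$

*Proof:* Let $\psi(s)=\int_0^s\min\{[u]^+,1\}\,du$, and choose $M>0$ with $M\psi(\gamma/2)\ge U(\boldsymbol 1)-U(\boldsymbol y)$. For each flow with $\lambda_r>0$, replace $U_r$ by
$$\tilde U_r(x)=U_r(x)-M\psi\big(\log(\lambda_r/x)+\gamma/2\big).$$
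These utilities are admissible, and $\varepsilon_r$ does not increase. Choose $t_0$ for their Lipschitz constant. The penalty vanishes at $e^{\gamma/2}\boldsymbol y$, so Theorem 2 gives $\liminf\tilde U(\boldsymbol X(t))\ge U(e^{\gamma/2}\boldsymbol y)>U(\boldsymbol y)$. It remains to note that $\tilde U\le U$ everywhere, and that $\tilde U(\boldsymbol x)\le U(\boldsymbol y)$ if some $x_r\le\lambda_r$. ■

The $\alpha$-fair utilities $U_r(x)=\beta_rx^{1-\alpha}/(1-\alpha)$, with $\alpha>1$ and $\beta_r>0$, have unbounded $\theta_r$ and need a truncation. Choose $0<x_0<\min_r\hat y_r$ so small that $U_r(x_0)+\sum_{s\ne r}U_s(1)<U(\hat{\boldsymbol y})$ for all $r$. Let the sources use $\theta_r(\max\{x,x_0\})$. This defines admissible utilities that agree with $U_r$ on $[x_0,1]$. Applied to them, (17) forces $X_r(t)>x_0$ for all $r$ and all large $t$. Hence (17) holds for the original utilities, in both settings.

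In both extensions the buffer bound depends on $M$ or $x_0$, and so it may grow with the number of flows.

## VI. Stochastic Stability with Exogenous Arrivals

Now let $A_r(t)$ packets join $Q_1^{(r)}$ at the end of slot $t$, in place of rule (14). Arrivals are i.i.d. in time and independent across flows, with mean $\lambda_r>0$, finite second moment and $\mathbb P\{A_r=0\}>0$. Stability means ergodicity of the Markov chain $\boldsymbol Q(t)$ on the states reachable from the empty state.

*Theorem 3:* Assume (A) and (8), and let $\boldsymbol y\in\Lambda$ satisfy $\min_ry_r\ge a$. If $\boldsymbol\lambda\preceq e^{\gamma/2}\boldsymbol y$, then the network is stable under dithered QBRA. In steady state,
$$\sum_r\mathbb E\max_jQ_j^{(r)}\le\frac1{1-e^{-\gamma/2}}\sum_r\Big(H_r+\frac{\mathbb EA_r^2}{2y_r}\Big).\tag{21}$$

The algorithm needs $a$ and $D$ to set $\delta$, but it does not use the arrival rates. The bound stays finite when $\boldsymbol\lambda=\boldsymbol y$ lies on the boundary of $\Lambda$.

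*Proof:* Define $\Psi_r$ like $\Phi_r$, with the sum starting at $j=1$. A success on any hop $j$ lowers $\Psi_r$ by exactly $w_j^{(r)}$. The arrivals then raise it by at most $A_r(Q_1^{(r)}+H_r)+A_r^2/2$.

Let $\boldsymbol y'=e^\gamma\boldsymbol y$ and $V=\sum_r\Psi_r/y_r'$. Theorem 1 and $u\ge1+\log u$ give $\sum_iw_iv_i/y'_{r(i)}\ge|\boldsymbol w|$. Also $\max_jQ_j^{(r)}\le W_r$ by (4). Therefore
$$\mathbb E_t[V(t+1)-V(t)]\le\sum_r\Big(H_r+\frac{\mathbb EA_r^2}{2y_r}\Big)-(1-e^{-\gamma/2})\sum_r\max_jQ_j^{(r)}(t).\tag{22}$$

In any non-empty state, there is positive probability of a success and no arrivals. So the empty state is reachable from every state, and it has a self-loop. The drift (22) is bounded above, and it is at most $-1$ outside a finite set. Foster's criterion gives ergodicity. Averaging (22) over time from the empty state and applying Fatou's lemma gives (21). ■

## VII. Numerical Example

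We finish with an explicitly computed example in which QBRA without the dither stays below $U^*$. It also shows that the order $\eta$ in Theorem 2(a) cannot be improved.

Links 1 and 2 form a two-hop route with weight $\theta=11$. Links 3 and 4 are single-hop flows on separate nodes, with weights $2$ and $24$. The utility is sum-log, and
$$I_1=\{3\},\qquad I_2=\{1,4\},\qquad I_3=\{2\},\qquad I_4=\{3\}.$$
The link dependence graph is strongly connected, so both Theorem 1 of [9] and Corollary 1 apply.

*Proposition 3:* In this network under QBRA, as $\eta\downarrow0$ with $1/\eta$ an integer, the almost sure long-run utility is
$$U^*-\tfrac{11}{741}\,\eta+O(\eta^{3/2}).$$

*Proof:* Let $q\in[0,11]$ be $\eta$ times the relay queue. The weights are proportional to $\boldsymbol w(q)=(11-q,\,q,\,2,\,24)$, and
$$v_1=\frac{(11-q)(35-q)}{35(13-q)},\quad v_2=\frac{q^2}{35(q+2)},\quad v_3=\frac4{13(q+2)(13-q)},\quad v_4=\frac{12(35-q)}{455}.$$
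Put $u_i=\log v_i$ and $\boldsymbol w^*=\boldsymbol w(10)$. Since $v_1(10)=v_2(10)=5/21$, Proposition 1 gives $U^*=\sum_iw_i^*u_i(10)$. At $q=10$,
$$\boldsymbol u'=\Big(-\frac{53}{75},\ \frac7{60},\ \frac14,\ -\frac1{25}\Big),\qquad\beta:=u_2'-u_1'=\frac{741}{900},\qquad\sum_iw_i^*(u_i')^2=\frac{719}{900}.$$
The maximizing property of (2) implies $\sum_iw_i(q)u_i'(q)=0$ on $(0,11)$. Hence $\sum_iw_i^*u_i'=0$ and, by differentiation, $\sum_iw_i^*u_i''=-\beta$ at $q=10$.

The process $q$ is a finite irreducible birth-death chain. It moves up by $\eta$ with probability $v_1$ and down by $\eta$ with probability $v_2$. In steady state put $Z=q-10$ and $F=v_2-v_1$. Since $F'>0$ on $[0,11]$, we have $ZF\ge cZ^2$ for some $c>0$. Stationarity of the means of $Z$, $Z^2$ and $Z^4$ gives
$$\mathbb EF=0,\qquad2\,\mathbb E[ZF]=\eta\,\mathbb E[v_1+v_2],\qquad\mathbb E[Z^3F]=O(\eta\,\mathbb EZ^2+\eta^2).$$
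Thus $\mathbb EZ^2=O(\eta)$, $\mathbb EZ^4=O(\eta^2)$ and $\mathbb E|Z|^3=O(\eta^{3/2})$. Taylor expansion of the first two identities now yields $\mathbb EZ=O(\eta)$ and $\mathbb EZ^2=\eta/\beta+O(\eta^{3/2})$. Consequently
$$\log\mathbb Ev_i=u_i+u_i'\,\mathbb EZ+\frac\eta{2\beta}\big(u_i''+(u_i')^2\big)+O(\eta^{3/2}),$$
with $u_i$ and its derivatives evaluated at $10$. As $\mathbb Ev_1=\mathbb Ev_2$, the long-run utility is
$$\sum_iw_i^*\log\mathbb Ev_i=U^*+\frac{719-741}{2\cdot741}\,\eta+O(\eta^{3/2}).\qquad■$$
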